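# LINEARIZING NONLINEAR 0-1 PROGRAMS WITH FEW VARIABLES AND FEW INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear constraint in $n$ 0-1 variables can be replaced by linear inequalities, and new variables reduce the number of inequalities required. We determine the worst-case tradeoff up to a constant factor. If $m$ inequalities are allowed, where $n^{3/2}\le m<2^{n-1}$, and the new variables may be continuous or general integer, then $\Theta(n/\log m)$ new variables are necessary and sufficient. For a multilinear inequality with integer coefficients, the linearization can be computed in time polynomial in $m$ and the input length. The number of terms affects only the length of its coefficients. In particular, $n$ continuous variables, one general integer variable and $4n+2$ inequalities always suffice.

The lower bound allows arbitrary real coefficients and unbounded integer variables. It rests on a structure theorem: for 0-1 vectors $x$, the values of $r$ new variables can always be taken from a list of $(m+n+r)^{O(r)}$ affine functions of $x$, however large the coefficients are.

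## 1. Introduction

Every integer-valued function of $x\in\{0,1\}^n$ has a multilinear expansion

$$f(x)=\sum_{j=1}^{t}a_j\prod_{i\in Q_j}x_i \tag{1}$$

with nonzero integer coefficients. A nonlinear 0-1 program with integer-valued data thus takes the form

$$\max\{f_0(x)\mid f_\kappa(x)\le b_\kappa,\ \kappa\in K;\ x\in\{0,1\}^n\}, \tag{MLP}$$

and each of its constraints is a multilinear inequality

$$f(x)\le b. \tag{2}$$

By a *linearization* of a set $X\subseteq\{0,1\}^n$, or of an inequality with solution set $X$, we mean a system

$$Cx+Az\le \beta \tag{3}$$

such that a 0-1 vector $x$ belongs to $X$ if and only if (3) has a solution $z$. Each of the $r$ *new variables* $z_1,\dots,z_r$ is declared either continuous or integer, and the coefficients are arbitrary real numbers. We write $m$ for the number of inequalities. Bounds on the new variables are counted among them, and an equation counts twice.

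The classical linearizations lie at two extremes. Fortet [6] and Glover and Woolsey [8] introduce a variable for every term. Granot and Hammer [9] and Balas and Mazzola [1] introduce none, and the aim of [1] is to keep the resulting family of inequalities small. That family must sometimes be exponential, since Jeroslow [12] showed that without new variables some sets require $2^{n-1}$ inequalities (see also [13]).

Several intermediate results are known. Glover [7] linearizes a quadratic function with $n$ new variables. Raghunathan et al. [19] minimize the number of auxiliary products. Walter [21] minimizes the number of auxiliary Boolean functions, with no limit on the number of inequalities. Hrubeš and Talebanfard [11] allow any number of continuous variables. They show that $O(2^{n/2})$ inequalities suffice for every set, and that some sets need $2^{(1-o(1))n/3}$.

In this paper we determine how many inequalities a given number of new variables can save in the worst case. The answer is that $r\log m$ is of order $n$, whenever $n^{3/2}\le m<2^{n-1}$.

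Section two gives the construction. A single product encodes all the terms of (1) in its residues, and one general integer variable recovers the value of $f$ from that product. This one variable lowers the worst-case number of inequalities from the exponential bound of [11] to $4n+2$. We also show that, with continuous variables alone and coefficients of moderate size, about $n\sqrt t$ inequalities suffice.

The construction stores arbitrarily much information in a few coefficients, so a lower bound cannot come from counting parameters. In section three we prove that the set described by (3) is nevertheless a union of $(m+n+r)^{O(r)}$ sets, each defined by $m$ inequalities in $x$ alone. The closest results known to us are the partition theorems for parametric integer programs of Kannan [14] and of Eisenbrand and Shmonin [5]. These treat arbitrary right hand sides, but their number of pieces depends on the length of the coefficients. Our bound is free of that dependence, and its exponent is linear in $r$.

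In section four we derive the matching lower bound. For polynomially bounded $m$ it is attained by inequalities of bounded degree, which depend on $m$ and are obtained by a probabilistic argument.

Our results concern the numbers of variables and inequalities. The coefficients we construct have polynomial length but are very large, and we make no claim about the strength of the linear programming relaxations. Logarithms are to base 2, and implied constants are absolute.

## 2. Linearizing All Terms at Once

Encoding a sequence by residues is a classical use of the Chinese remainder theorem. Large coprime multipliers have also been used to aggregate linear equations [4]. Here we exploit the fact that one multiplication of integers multiplies all their residues simultaneously.

**Theorem 1.** *Let $\{1,\dots,n\}$ be partitioned into blocks $I_1,\dots,I_q$ of size at most $k$. Every inequality (2) with integer data has a linearization with $q$ continuous variables, one integer variable, and at most $q2^{k+1}+2$ inequalities. It can be computed in time polynomial in $2^k$ and the input length.*

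*Proof.* Write $x^Q=\prod_{i\in Q}x_i$, and put

$$W=4\Big(1+|b|+\sum_j|a_j|\Big).$$

Let $p_j$ be the smallest power of the $j$-th prime that is at least $4tW$, and let $M=p_1\cdots p_t$. For every block $I_l$ and every $\xi\in\{0,1\}^{I_l}$, let $c_{l\xi}$ be the integer in $[0,M)$ such that

$$c_{l\xi}\equiv\prod_{i\in Q_j\cap I_l}\xi_i\pmod{p_j},\qquad j=1,\dots,t.$$

Define the affine function

$$\delta_{l\xi}(x)=\sum_{i\in I_l:\ \xi_i=0}x_i+\sum_{i\in I_l:\ \xi_i=1}(1-x_i).$$

Set $y_0=1$, introduce continuous variables $y_1,\dots,y_q$, and impose, for all $l$ and $\xi$,

$$-M^l\delta_{l\xi}(x)\le y_l-c_{l\xi}\,y_{l-1}\le M^l\delta_{l\xi}(x). \tag{4}$$

Fix $x\in\{0,1\}^n$. When $\xi$ is the restriction of $x$ to $I_l$, (4) says that $y_l=c_{l\xi}y_{l-1}$. This determines each $y_l$ as an integer in $[0,M^l]$. For every other $\xi$ we have $\delta_{l\xi}(x)\ge1$, so these values satisfy the remaining inequalities. Thus (4) has exactly one solution, and

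$$y_q\equiv x^{Q_j}\pmod{p_j},\qquad j=1,\dots,t.$$

Let $a_j'$ be an integer nearest to $a_jp_j/W$, and put $\alpha=\sum_j a_j'/p_j$. Then

$$\alpha y_q\equiv\sum_j\frac{a_j'}{p_j}x^{Q_j}=\frac{f(x)+\eta}{W}\pmod 1,\qquad\text{where } |\eta|\le\frac18. \tag{5}$$

Now introduce an integer variable $z$ and the inequalities

$$-\frac14\le\alpha y_q-z\le\frac{b+1/2}{W}. \tag{6}$$

Both $(f(x)+\eta)/W$ and $(b+1/2)/W$ lie in $(-1/4,1/4)$. Hence the only value of $\alpha y_q-z$ that can satisfy (6) is $(f(x)+\eta)/W$. It does so if and only if $f(x)+\eta\le b+1/2$, which means $f(x)\le b$.

Finally, $\log M=O(t\log(tW))$, so all the coefficients can be computed within the stated time. ‖

**Corollary 1.1.** *Every subset of $\{0,1\}^n$ has a linearization with $n$ continuous variables, one integer variable, and at most $4n+2$ inequalities.*

*Proof.* Take $k=1$ and $b=0$, and let $f$ be the indicator function of the complement of the set. ‖

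**Corollary 1.2.** *With blocks as in Theorem 1, a program (MLP) with integer data can be transformed into a mixed integer linear program with $q$ new continuous variables, $|K|+1$ new integer variables, and at most $q2^{k+1}+2|K|+2$ inequalities. The two programs have the same feasible vectors $x$, and every optimal solution of the new program is optimal for (MLP). The transformation takes time polynomial in $2^k$ and the input length.*

*Proof.* Let $Q_1,\dots,Q_t$ list all the terms that occur in the program, and take $W$ large enough for every function. One system (4) then serves for all of them. Add a pair (6), with its own integer variable, for each constraint.

For the objective, impose $-1/4\le\alpha_0y_q-z_0\le1/4$ and maximize $W(\alpha_0y_q-z_0)$. By (5), this differs from the integer $f_0(x)$ by at most $1/8$. ‖

**Example 1.** Consider the inequality

$$3x_1x_2x_3+2x_1x_4+x_2x_3x_4\le2,$$

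whose left hand side is taken from [1]. Here the small moduli $3,5,7$ are enough. With $I_1=\{1,2\}$ and $I_2=\{3,4\}$, the multipliers are as follows.

| $\xi$ | (0,0) | (1,0) | (0,1) | (1,1) |
|---|---|---|---|---|
| $c_{1\xi}$ | 0 | 21 | 15 | 1 |
| $c_{2\xi}$ | 0 | 70 | 21 | 1 |

The left hand side takes the values $0,1,2,3,6$. The corresponding residues of $71y_2$ modulo 105 are $0,15,21,35,71$. The inequality is therefore equivalent to (4) together with $0\le71y_2-105z\le21$, $z$ integer. ‖

By the lower bound of [11], the integer variable cannot be removed from Corollary 1.1. Without it, one can still use far fewer variables than terms. The folding inequalities in the next proof come from Ben-Tal and Nemirovski [2], and were applied to the integer points of a parabola in [3].

**Theorem 2.** *Let (2) have integer data, let $W$ be as above, and assume $\log W\le t$. Then (2) has a linearization with $O(n\sqrt{t\log W})$ inequalities and new variables, in which all the new variables are continuous.*

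*Proof.* Put $s=\lceil\sqrt{t/\log W}\rceil$, and split the terms into $g=\lceil t/s\rceil$ groups of size at most $s$. For each group $\gamma$, write a system (4) with blocks of size one, using only the moduli $p_j$ of that group. Call its last variable $y^\gamma$, and let $\alpha_\gamma$ be the fractional part of $\sum_{j\in\gamma}a_j'/p_j$.

Since $t\le W$, all the $y^\gamma$ lie in an interval $[0,B]$ with $\log B=O(ns\log W)$. Let $\ell$ be the least integer with $2^\ell\ge8WgB$, and put

$$Y=2^{\ell-2}+\sum_\gamma\lfloor2^\ell\alpha_\gamma\rfloor\,y^\gamma .$$

Then $Y$ is an integer in $[0,2^{2\ell}]$. As in (5), its distance from $2^\ell\mathbb Z$ equals

$$2^\ell\Big(\frac14+\frac{f(x)+\eta'}{W}\Big),\qquad |\eta'|\le\frac14. \tag{7}$$

Take a second copy of each system (4), starting from $y_0=Y$ and with its bounds multiplied by $2^{2\ell}$. Its last variable equals $Yy^\gamma$. Thus $Y^2$ is also a linear expression in the new variables.

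Set $u_0=0$ and $u_{2\ell+1}=Y$, introduce $u_1,\dots,u_{2\ell}$, and impose

$$u_i\le u_{i+1},\quad u_i\le2^i-u_{i+1}\quad(0\le i\le2\ell),\qquad \sum_{i=0}^{2\ell}2^i(u_{i+1}-u_i)\le Y^2.$$

The last inequality can be rewritten as

$$\sum_{i=0}^{2\ell}(u_{i+1}-u_i)(2^i-u_{i+1}-u_i)\le0.$$

Every factor here is nonnegative, so $u_i=\min\{u_{i+1},2^i-u_{i+1}\}$ for all $i$. Hence the system has the unique solution $u_i=\operatorname{dist}(Y,2^i\mathbb Z)$.

By (7), inequality (2) is now equivalent to $u_\ell\le2^\ell(1/4+(b+1/2)/W)$. We have used $O(gn+\ell)=O(n\sqrt{t\log W})$ variables and inequalities. ‖

## 3. Eliminating the New Variables

Balas and Mazzola [1] call a family of affine bounding functions complete if one of them is exact at each 0-1 point. We use the word in a similar sense for the new variables.

Let (3) be a linearization of $X$. A family $\Phi$ of affine maps $\mathbb R^n\to\mathbb R^r$ is *complete* for (3) if it has the following two properties.

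- In each map, the components corresponding to integer variables have integer coefficients, including the constant term.
- For every $x\in X$ there is some $\varphi\in\Phi$ such that $z=\varphi(x)$ satisfies (3).

**Theorem 3.** *There is an absolute constant $c$ such that every system (3), with arbitrary real coefficients, has a complete family of at most $(m+n+2r)^{cr}$ maps.*

**Corollary 3.1.** *If $X$ has a linearization with $m$ inequalities and $r$ new variables, then $X$ is a union of at most $(m+n+2r)^{cr}$ sets, each consisting of the 0-1 solutions of $m$ linear inequalities in $x$ alone.*

*Proof.* Substitute each $\varphi(x)$, $\varphi\in\Phi$, for $z$ in (3). ‖

We prove Theorem 3 by removing one integer direction at a time, as in Lenstra's algorithm [17] and in [5, 10, 14]. The direction to be removed depends on the shape of the polytope of feasible $z$, which varies with $x$. The main task is to replace these polytopes by translates of a few fixed ones, and to keep their number small as the dimension drops.

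We need the flatness theorem, in the form due to Kannan and Lovász [15]. It states that if a convex body in a $k$-dimensional space contains no point of a lattice $\Lambda$ of rank $k$, then some nonzero linear functional is integer on $\Lambda$ and varies by $O(k^2)$ on the body.

We also need two lemmas. The first says that an affine function takes few orders of magnitude on the cube. It is a variant of an observation of Goemans (see [18]).

**Lemma 1.** *Let $\tau$ be an affine function on $\mathbb R^n$, and let $0<\varepsilon\le1$. There is a set $\Theta$ of $O(n^3/\varepsilon)$ real numbers such that, for every $x\in\{0,1\}^n$, some $\theta\in\Theta$ satisfies*

$$0\le\tau(x)-\theta\le\varepsilon|\tau(x)|.$$

*Proof.* Let $G=(n+2)!$. Suppose that $x^0,\dots,x^{n+1}$ are 0-1 points with $|\tau(x^{i+1})|\ge G|\tau(x^i)|>0$ for $0\le i\le n$. The vectors $(1,x^i)$ are linearly dependent. By Cramer's rule, they satisfy a nontrivial relation with integer coefficients of absolute value at most $(n+1)!$. If $i$ is the largest index occurring in it, then

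$$|\tau(x^i)|\le(n+1)!\sum_{j<i}|\tau(x^j)|<|\tau(x^i)|,$$

which is impossible.

Hence the nonzero values of $|\tau|$ on the cube are covered by $n+1$ intervals of the form $[a,Ga]$. Let $\Theta$ consist of 0 and the numbers $\pm(1+\varepsilon)^j$, $j\in\mathbb Z$, whose absolute values lie in the enlarged intervals $[a/2,2Ga]$. The largest element of $\Theta$ not exceeding $\tau(x)$ has the required property. ‖

Let $U$ be a $k$-dimensional subspace of $\mathbb R^m$. A $k$-element set $J$ of coordinates is a *basis* for $U$ if the projection $U\to\mathbb R^J$ is bijective. For $i\in J$, let $d^i$ be the vector of $U$ that equals 1 in coordinate $i$ and 0 on the rest of $J$.

Given a positive vector $\rho$, measure lengths by $\|u\|^2=\sum_j(u_j/\rho_j)^2$. Let $\operatorname{vol}_\rho(U,J)$ be the factor by which the projection $U\to\mathbb R^J$ multiplies $k$-dimensional volume; for $k=0$ it is 1. Absolute values of vectors and inequalities between vectors are taken componentwise.

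Parts (i) and (ii) of the next lemma underlie the usual exchange method for finding well-conditioned bases [16].

**Lemma 2.**

*(i) We have $\operatorname{vol}_\rho(U,J)\le1$ for every $J$, and $\operatorname{vol}_\rho(U,J)\ge m^{-k/2}$ for some $J$.*

*(ii) Replacing an element $i$ of a basis $J$ by $j\notin J$ multiplies the volume factor by $\rho_i|d^i_j|/\rho_j$. In particular, a maximizing basis satisfies $\rho_i|d^i|\le\rho$ for all $i\in J$.*

*(iii) Let $J$ be a basis, let $w$ be a nonzero linear functional on $U$, and let $i^*\in J$ maximize $\rho_i|w(d^i)|$. Then*

$$\operatorname{vol}_\rho\big(U\cap\ker w,\ J\setminus\{i^*\}\big)\ge\operatorname{vol}_\rho(U,J)/\sqrt k.$$

*Proof.* Rescale the coordinates so that $\rho=(1,\dots,1)$. By the Cauchy–Binet formula, the squares of the volume factors sum to 1, which gives (i). Part (ii) is Cramer's rule.

For (iii), the projection onto $\mathbb R^J$ does not increase lengths. Its volume factor on a hyperplane of $U$ is therefore at least its volume factor on $U$. The image of $U\cap\ker w$ has normal vector $\nu=(w(d^i))_{i\in J}$. Deleting coordinate $i^*$ multiplies volume on this image by $|\nu_{i^*}|/\|\nu\|\ge1/\sqrt k$. ‖

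*Proof of Theorem 3.* We may assume $r\ge1$. Put $N=m+n+2r$.

**Step 1. Reduction to a bounded pure integer system.** Choose a solution $z(x)$ for every $x\in X$. Add the bounds $-R\le z_i\le R$, where the integer $R$ is large enough for all these solutions.

There are now finitely many pairs consisting of a 0-1 vector $x$ and values for the integer variables. Increase every right hand side by a number in $(0,1)$, so small that a pair which could not be extended to a solution still cannot be. The chosen solutions then have positive slacks, so we may make their continuous components rational. After multiplying the continuous variables by a common denominator, we declare them integer.

It suffices to find a complete family of $N^{O(r)}$ maps for this new system. Indeed, take a map that is feasible at $x$, and keep only its components for the original integer variables. The bounded, unperturbed system is then feasible in the continuous variables, so it has a vertex. That vertex solves one of at most $N^r$ nonsingular square subsystems, and the solution of each subsystem is an affine function of $x$.

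From now on (3) denotes the new system, and $m\le N$ its number of rows. Put $V=A\mathbb R^r$ and $\Lambda=A\mathbb Z^r$. Because of the bounds, $\Lambda$ is a lattice of rank $r$, and every translate of $V$ meets $\mathbb R^m_+$ in a bounded set.

Call an affine map $g$ *admissible* if $g(x)=\beta-Cx-A\varphi(x)$ for an affine map $\varphi$ with integer coefficients. We must find $N^{O(r)}$ admissible maps such that, at each $x\in X$, one of them is nonnegative.

Fix $x\in X$, and let

$$s=\beta-Cx-Az(x)>0.$$

We describe a procedure that produces an admissible $g$ with $g(x)\ge0$. Whenever the procedure makes a choice that depends on $x$, it *records* that choice. An object is *fixed* if it is determined by the system and by the record so far. All other choices are made by arbitrary rules that use only fixed objects. The final map $g$ will be fixed, so it is enough to bound the number of records.

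**Step 2. Passing to a fixed polytope.** Record a basis $J$ that maximizes $\operatorname{vol}_s(V,J)$. Let $o(x)$ be the vector of $\beta-Cx+V$ that vanishes on $J$. This defines a fixed affine map $o$. Put

$$h=s-o(x)=\sum_{i\in J}s_id^i\in V.$$

By Lemma 2(ii), $|o(x)|\le(r+1)s$.

Apply Lemma 1 to each component $o_j$ with $\varepsilon=1/(r+2)$, obtaining a fixed set $\Theta_j$. The element $\theta$ that it provides for $x$ satisfies $\theta\le o_j(x)$ and

$$\theta+h_j=s_j-(o_j(x)-\theta)>0.$$

Let $v_j$ be the least element of $\Theta_j$ with $v_j+h_j>0$. Then $v\le o(x)$. Record the vector $v$, and put

$$\rho=v+h>0.$$

The vector $\rho$ is not recorded, and it stays unchanged for the rest of the procedure.

The vector $v$ is determined by which of the halfspaces $\{u\in V\mid u_j>-\theta\}$, $\theta\in\Theta_j$, contain $h$. There are $H=N^{O(1)}$ such halfspaces. In a space of dimension $r$ they produce at most $(H+1)^r$ patterns. Thus there are $N^{O(r)}$ possibilities for $v$.

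**Step 3. The invariant.** After $k$ rounds, $0\le k\le r$, we shall have the following fixed objects:

- a lattice $L\subseteq\Lambda$ of rank $r-k$, with linear span $U$;
- an admissible map $g$, an affine map $e$, and a vector $v$;
- a basis $J$ for $U$.

At our point $x$ they will satisfy

$$s\in g(x)+L, \tag{8}$$

$$s-e(x)\in v+U, \tag{9}$$

$$e(x)\ge0,\qquad(1-k/r)\rho\le s-e(x)\le\rho, \tag{10}$$

$$\rho_i|d^i|\le N\rho,\qquad i\in J. \tag{11}$$

For $k=0$, take $L=\Lambda$, $g(x)=\beta-Cx$ and $e=o-v$, so that $s-e(x)=\rho$. Record a new basis $J$ that maximizes $\operatorname{vol}_\rho(V,J)$. Then (8)–(11) hold.

If we reach $k=r$, then (8) gives $g(x)=s>0$, and we stop. Suppose $k<r$, and let

$$P=(v+U)\cap\mathbb R^m_+.$$

This is a fixed polytope. It contains the positive vector $s-e(x)$, so it has full dimension in $v+U$. Let $\bar p$ be its centroid, and put

$$E=\frac{P-P}{(n+1)(r+1)}.$$

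A convex body of dimension at most $r$ satisfies $-(P-\bar p)\subseteq r(P-\bar p)$. Hence

$$\bar p+(n+1)E\subseteq P. \tag{12}$$

**Step 4. The case $E+L=U$.** Project the affine map $g-e-\bar p$ orthogonally onto $U$, and write the result as $u^0+\sum_ix_iu^i$. By (8) and (9), the projection does not change the value at our point $x$.

Choose $\lambda^i\in L$ with $u^i-\lambda^i\in E$ for $i=0,\dots,n$. The map

$$g'(x)=g(x)-\lambda^0-\sum_ix_i\lambda^i$$

is fixed and admissible. By (12), $g'(x)-e(x)\in P$. Therefore $g'(x)\ge e(x)\ge0$, and we stop.

**Step 5. The case $E+L\ne U$.** Some translate of $E$ in $U$ contains no point of $L$. The flatness theorem gives a fixed linear functional $w$ on $U$ that varies by at most $N^{O(1)}$ on $P-\bar p$. We may assume $w(L)=\mathbb Z$. Extend $w$ linearly to $\mathbb R^m$, choose $\lambda\in L$ with $w(\lambda)=1$, and put

$$L'=L\cap\ker w,\qquad U'=U\cap\ker w.$$

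We restore the four conditions in turn.

*Condition (8).* The number

$$w(s-g(x))=w(s-e(x)-\bar p)+w(e(x)+\bar p-g(x))$$

is an integer. The first term on the right is at most $N^{O(1)}$ in absolute value, since $s-e(x)\in P$. The second is a fixed affine function of $x$. Round its coefficients to integers, obtaining an affine function $\psi$.

The integer $\delta=w(s-g(x))-\psi(x)$ is then at most $N^{O(1)}$ in absolute value. Record it. The map

$$g'=g+(\psi+\delta)\lambda$$

is fixed and admissible, and $s\in g'(x)+L'$.

*Conditions (9) and (10).* By adding a fixed vector of $U$ to $v$, we may assume that $v$ vanishes on $J$. Then (9) and (10) give

$$s-e(x)-v=\sum_{i\in J}\mu_id^i,\qquad0\le\mu_i\le\rho_i.$$

Consider the fixed affine function $\tau=w(g'-e-v)$. Since $w(s-g'(x))=0$, we have $\tau(x)=\sum_i\mu_iw(d^i)$.

Record an index $i^*\in J$ that maximizes $\rho_i|w(d^i)|$, and put $d=d^{i^*}/w(d^{i^*})$. By (11),

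$$|\tau(x)|\,|d|\le r\rho_{i^*}|d^{i^*}|\le rN\rho. \tag{13}$$

Apply Lemma 1 to $\tau$ with $\varepsilon=1/(8r^2N)$, and record the number $\theta$ that it provides for $x$. There are $N^{O(1)}$ possibilities. We have

$$|\tau(x)-\theta|\le2\varepsilon|\theta|,\qquad|\theta|\le2|\tau(x)|.$$

Define the fixed objects

$$e'=e+(\tau-\theta)d+2\varepsilon|\theta|\,|d|,\qquad v'=v+\theta d-2\varepsilon|\theta|\,|d|.$$

Then

$$s-e'(x)-v'=s-e(x)-v-\tau(x)d\in U',$$

which is (9). By (13),

$$0\le e'(x)-e(x)\le4\varepsilon|\theta|\,|d|\le8\varepsilon rN\rho=\rho/r.$$

This gives (10) with $k+1$ in place of $k$.

*Condition (11).* By Lemma 2(iii), $J\setminus\{i^*\}$ is a basis for $U'$. As long as the current basis has $\rho_i|d^i_j|>N\rho_j$ for some $i$ and $j$, replace $i$ by $j$ and record the exchange. When no such pair remains, record that the round is over.

**Step 6. Counting the records.** Follow the number $\operatorname{vol}_\rho(U,J)$ through the whole procedure. By Lemma 2, it starts at $N^{-r/2}$ or more and never exceeds 1. Each of the at most $r$ reductions in dimension divides it by at most $\sqrt N$. Each exchange multiplies it by more than $N$. Hence there are at most $r$ exchanges *in all the rounds together*.

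A record therefore consists of the two initial bases and the initial vector $v$, with $N^{O(r)}$ possibilities, followed by $O(r)$ choices with $N^{O(1)}$ possibilities each. There are $N^{O(r)}$ records. ‖

## 4. Lower Bounds

Let $r(n,m)$ be the least $r$ such that every subset of $\{0,1\}^n$ has a linearization with at most $m$ inequalities and at most $r$ new variables.

We use the standard fact that, for $n\ge2$, at most $2^{n^2}$ subsets of the cube are defined by a single linear inequality. Thus at most $2^{n^2m}$ subsets are defined by $m$ inequalities in $x$ alone.

**Theorem 4.** *For all sufficiently large $n$ and all $m$ with $n^{3/2}\le m<2^{n-1}$,*

$$r(n,m)=\Theta(n/\log m).$$

*Proof.* Apply Theorem 1 with $k=\lfloor(\log m)/4\rfloor$ and $q=\lceil n/k\rceil$. The number of inequalities is at most $2nm^{1/4}+2\le m$. The number of new variables is $q+1=O(n/\log m)$.

Conversely, let $r=r(n,m)$. By the upper bound, $m+n+2r\le2m$. By Corollary 3.1, each of the $2^{2^n}$ subsets of the cube is a union of at most $(2m)^{cr}$ sets defined by $m$ inequalities. Therefore

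$$2^n\le n^2m\,(2m)^{cr},$$

so $r+1=\Omega(n/\log m)$. Finally, $r\ge1$ by Jeroslow's bound [12]. ‖

The sets counted in this proof may need exponentially many terms. The next theorem shows that polynomially many terms in $m$ already force the same number of new variables, even with positive coefficients.

**Theorem 5.** *Let $n$ be sufficiently large and $n\le m\le2^{n/500}$. Put $h=\lfloor n/4\rfloor$, and let $d$ be the least integer with*

$$\binom hd>n^2(2m+2).$$

*There is an inequality (2) with at most $m^{20}$ terms, all of degree $d$ and with coefficient 1, such that every linearization of it with at most $m$ inequalities has $\Omega(n/\log m)$ new variables.*

*Proof.* The bounds on $m$ imply $1\le d\le h/2$. By the minimality of $d$, we have $\binom hd\le hn^2(2m+2)\le m^4$. Hence

$$\binom nd\le(16h/d)^d\le(h/d)^{5d}\le\binom hd^5\le m^{20}.$$

For a family $\mathcal H$ of $d$-element sets, write $f_{\mathcal H}(x)=\sum_{Q\in\mathcal H}x^Q$. Choose $\mathcal H$ at random, including each $d$-element set independently with probability $1/2$.

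Let $Y$ be any subset of the cube with $|Y|\ge2^{0.9n}$. Then $|Y|>\sum_{i<h}\binom ni$. By the Sauer–Shelah lemma [20], there is a set $I$ of $h$ coordinates such that $Y$ projects onto all of $\{0,1\}^I$. The constant function and the monomials $x^Q$ with $Q\subseteq I$, $|Q|=d$, are therefore linearly independent on $Y$.

Once all the other coefficients have been chosen, at most one choice of the coefficients of these monomials makes $f_{\mathcal H}$ constant on $Y$. This event thus has probability at most $2^{-\binom hd}$. By the choice of $d$ and the union bound, some $\mathcal H$ has the following property.

$(*)$ Every subset of the cube that is defined by $2m+2$ linear inequalities in $x$, and on which $f_{\mathcal H}$ is constant, has fewer than $2^{0.9n}$ points.

Fix such an $\mathcal H$. Choose integers $\sigma$ and $\gamma$ to maximize the size of

$$Z=\Big\{x\in\{0,1\}^n\ \Big|\ \sum_ix_i=\sigma,\ f_{\mathcal H}(x)=\gamma\Big\}.$$

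Then $|Z|\ge2^n/m^{22}\ge2^{0.95n}$.

Let $\mathcal H'$ be the family of $d$-element sets not in $\mathcal H$. The set $Z$ is defined by $\sum_ix_i=\sigma$ together with

$$f_{\mathcal H}(x)\le\gamma,\qquad f_{\mathcal H'}(x)\le\binom\sigma d-\gamma. \tag{14}$$

Suppose that each inequality in (14) has a linearization with at most $m$ inequalities and at most $r\le n$ new variables. Then $Z$ has one with $2m+2$ inequalities and $2r$ new variables. By Corollary 3.1 and $(*)$,

$$2^{0.95n}\le(8m)^{2cr}\,2^{0.9n}.$$

Thus $r=\Omega(n/\log m)$, and one of the two inequalities (14) has the required property. ‖

**Corollary 5.1.** *When $\lceil n^{3/2}\rceil$ linear inequalities are allowed, the worst-case number of new variables needed to linearize a multilinear inequality of degree four is $\Theta(n/\log n)$. For each fixed $a\ge3/2$, the same order holds for $\lceil n^a\rceil$ inequalities and degree at most $\lfloor a\rfloor+3$, with constants depending on $a$.*

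*Proof.* For $m=\lceil n^a\rceil$ and large $n$, the number $d$ of Theorem 5 is at most $\lfloor a\rfloor+3$. The upper bound follows from Theorem 4. ‖

We conclude with an explicit inequality. It shows that the total size $O(n)$ in Corollary 1.1 can be improved by at most a logarithmic factor, even for $n$ quadratic terms. After Corollary 3.1 has been applied, the proof is a rectangle argument of the kind used in communication complexity.

**Theorem 6.** *Every linearization of the inequality*

$$x_1y_1+\dots+x_ny_n\le\lfloor n/2\rfloor \tag{15}$$

*in the 0-1 variables $x,y$, with $m$ inequalities and $r$ new variables, satisfies $m+r=\Omega(n/\log n)$.*

*Proof.* Assume $m+r\le n$, and put $k=\lfloor n/4\rfloor$. Choose $\gamma$ so that

$$Z=\{(u,v)\in\{0,1\}^k\times\{0,1\}^k\mid u\cdot v=\gamma\}$$

has at least $4^k/(k+1)$ points. This set is defined by

$$\sum_iu_iv_i\le\gamma,\qquad\sum_i\big((1-u_i)\cdot1+u_i(1-v_i)\big)\le k-\gamma.$$

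Each of these inequalities arises from (15) by substituting constants, variables and complemented variables. By Corollary 3.1, $Z$ is therefore a union of $n^{O(r)}$ sets, each defined by $2m$ inequalities of the form $p(u)\le p'(v)$.

For one such inequality, sort the $2^{k+1}$ numbers $p(u)$ and $p'(v)$, putting those of the first kind first in case of ties. Their ranks have $k+1$ binary digits. The inequality holds if and only if, at the first digit where the two ranks differ, the rank of $u$ has 0 and the rank of $v$ has 1. For a given position, this condition says that a certain function of $u$ equals a certain function of $v$.

It follows that $Z$ is a union of $n^{O(r)}(k+1)^{2m}$ sets of the form $\{(u,v)\mid F(u)=G(v)\}$. Each of these is a union of products $A_i\times B_i$, where the $A_i$ are disjoint and the $B_i$ are disjoint.

Since $u\cdot v$ is constant on $A_i\times B_i$, the affine hulls of $A_i$ and $B_i$ have orthogonal directions. An affine subspace of dimension $j$ contains at most $2^j$ points of the cube, so $|A_i||B_i|\le2^k$. By the Cauchy–Schwarz inequality,

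$$\sum_i|A_i||B_i|\le2^{k/2}\sum_i\sqrt{|A_i||B_i|}\le2^{3k/2}.$$

Thus $n^{O(r)}(k+1)^{2m+1}\ge2^{k/2}$, which proves the theorem. ‖

Two questions are not settled by these results. The inequality in Theorem 5 is chosen after $m$. We do not know whether one fixed inequality, such as (15), needs $\Omega(n/\log n)$ new variables under every polynomial bound on $m$. Also, Theorem 4 applies to the feasible set of a whole program, whereas the polynomial-time construction of Corollary 1.2 uses an integer variable for each constraint. We do not know whether polynomial time can be combined with a number of new variables independent of $|K|$.
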